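# Memory, Computation, and Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a linear predictor has only $k$ nonzero coefficients, can it be learned in roughly the space needed to store them? For bounded covariates in $n$ dimensions and coefficients of $\ell_1$-norm $O(k)$, Steinhardt, Valiant, and Wager reach squared error $\varepsilon$ with $O(k\log^2(n/\varepsilon))$ bits. Their algorithm knows the covariate distribution and has unlimited computation. We show what is lost without these advantages. If the distribution is unknown, the memory required to learn from $n^a$ samples, for any fixed $1<a<2$, is $\Theta(k^2\log(n)/\varepsilon)$, provided that $k^2/\varepsilon$ lies between a constant and a small power of $n$. This result is unconditional. When $k\to\infty$ and $k^2/\varepsilon=n^{o(1)}$, no polynomial-time algorithm uses asymptotically less memory, unless Clique has a randomized fixed-parameter algorithm. That holds even if the updates, though not the final predictor, can consult the distribution. Both bounds allow nonlinear predictors, and both are matched by the Frank–Wolfe method.

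## 1 Introduction

Sparse models are attractive partly because they are small. A model that fits in a few words of memory, however, may need much more space while it is being found. To know whether sparsity helps a learner with limited storage, we must understand the second quantity as well as the first.

Steinhardt et al. [2016] gave an encouraging answer. From a general simulation of statistical query algorithms, they deduced that $k$-sparse regression in $n$ dimensions can be solved to error $\varepsilon$ with $O(k\log^2(n/\varepsilon))$ bits and $\widetilde O(nk^8/\varepsilon^4)$ samples (their Theorem 8). The covariates may be arbitrarily correlated. But the simulation searches through all sparse models, and it needs the covariate distribution, or *design*, to do so. The authors asked for an efficient low-memory algorithm that likewise makes no assumption on the covariance.

There is a classical candidate. The Frank–Wolfe method adds one coordinate at a time and stops after $O(k^2/\varepsilon)$ steps. It is efficient and needs no description of the design. It also ignores sparsity, using only the $\ell_1$ bound on the coefficients, so its memory is quadratic in $k$ and linear in $1/\varepsilon$. One might expect that a better algorithm could recover part of the difference. We show that, in two natural settings, only a constant factor can be recovered.

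### 1.1 Our Contributions

Write $\Lambda=k^2/\varepsilon$. Our first result determines the memory needed for an unknown design and a subquadratic number of samples.

**Theorem.** *Fix $1<a<2$, and let $64\le\Lambda\le n^{c}$ for a sufficiently small $c=c(a)>0$. With an unknown design, $n^a$ samples and unlimited computation, $\Theta(\Lambda\log n)$ bits are necessary and sufficient for $k$-sparse regression.*

At constant accuracy, the guarantee of $k\cdot\mathrm{polylog}(n)$ bits and $n\cdot\mathrm{poly}(k)$ samples is therefore unattainable without knowing the design. For $k=2$ and $\varepsilon$ a small negative power of $n$, the requirement rises from $O(\log^2 n)$ bits to $n^{\Omega(1)}$ bits.

Our second result shows that more samples do not help an efficient learner.

**Theorem.** *Assume that Clique has no randomized fixed-parameter algorithm, and let $k\to\infty$ with $\Lambda=n^{o(1)}$. No polynomial-time algorithm solves $k$-sparse regression with $o(\Lambda\log n)$ bits. This holds even if the design is available during training, as long as the predictor is read from the final memory state alone.*

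With unlimited computation, $O(k\log^2(n/\varepsilon))$ bits suffice in this same model. The theorem thus answers the question of Steinhardt et al. [2016] for learners that store their own predictor. If the predictor may also consult the design, we prove less: a bound of $k^{2-o(1)}$ at constant accuracy, under an average-case assumption (Proposition 10).

**Open problems.** Can the sample exponent 2 in the first theorem be raised? A superpolynomial bound would separate $\mathsf{L}$ from $\mathsf{NP}$ (Proposition 9). It also remains open whether an efficient learner needs $\Omega(\Lambda\log n)$ bits when its predictor has free access to the design.

### 1.2 Related Work

The closest earlier lower bound is that of Steinhardt and Duchi [2015], who show that memory times samples is $\Omega(kn)$ for sparse regression. It says little once the stream is much longer than $kn$. Brown et al. [2022] prove strong bounds for sparse classifiers, which also decay with the length of the stream. Feldman [2017] gives another low-memory simulation of statistical queries. Following Raz [2016], memory–sample tradeoffs have been obtained for dense regression [Sharan et al., 2019] and for planted testing problems [Garg et al., 2026, Pensia et al., 2026]. These works do not determine the threshold studied here. Our upper bound is the usual sparsity guarantee for greedy optimization [Frank and Wolfe, 1956, Shalev-Shwartz et al., 2010].

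Our first construction hides a correlated pair. Shamir [2014] and Dagan and Shamir [2018] prove memory bounds for detecting such a pair when the correlation is weak. We need perfect correlation, and use a level-two inequality in the tradition of Kahn et al. [1988] and Gavinsky et al. [2007].

Finding a sparse solution is known to be hard [Natarajan, 1995], even with relaxed sparsity [Foster et al., 2015, Lin et al., 2026], and related coding problems are hard in the parameterized sense [Bhattacharyya et al., 2021]. Those results constrain the support of an output vector. A memory bound must handle every short description of a predictor. Hirahara [2022] used secret sharing to prove hardness of learning short programs, and we borrow that idea. To obtain the sharp rate with bounded linear labels, we construct a scheme over the integers from lossless expanders [see Capalbo et al., 2002]. We also use the bit-fixing method of Unruh [2007] and Göös et al. [2016].

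### 1.3 Preliminaries

Throughout, $2\le k\le n$ and $0<\varepsilon\le1$. An *instance* is a distribution of pairs $(x,y)$ with $x\in[-1,1]^n$ and $y=w^*\cdot x+\xi$, where
$$\|w^*\|_0\le k,\qquad \|w^*\|_1\le k.$$
The noise $\xi\in[-k,k]$ has mean zero and is independent of $x$. The *error* of a predictor $h:[-1,1]^n\to\mathbb R$ is $\mathbb E[(h(x)-w^*\cdot x)^2]$. Both main lower bounds have $\xi=0$.

An algorithm reads $m\ge1$ independent samples and keeps $b\ge1$ bits. Its state $Z^{(i)}\in\{0,1\}^b$ is a function of $i$, $Z^{(i-1)}$ and the $i$th sample. The final state determines the predictor. The updates and the predictor may share random coins at no cost, and scratch space within an update is free. The algorithm *solves* the problem if, on every instance, its error is at most $\varepsilon$ with probability at least $2/3$. The design is unknown unless we say otherwise. In a polynomial-time algorithm, both training and evaluating the predictor take polynomial time.

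We write $\log$ for $\log_2$ and measure KL divergence in nats. Both constructions mask a sign with noise from the distribution
$$\mu(j)=\frac{(q-|j|)_+^2}{W},\qquad W=\frac{2q^3+q}{3},\qquad j\in\mathbb Z,$$
where $q\ge2$ is an integer. Every nonzero mass of $\mu$ is at least $q^{-3}$.

Let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, so that $\|P-Q\|_{TV}\le H(P,Q)$. Shifting $\mu$ by one gives $H^2=2q/W\le3/q^2$. Since $H$ is a metric and $H^2$ is subadditive over products, a vector $u$ with independent entries from $\mu$ satisfies
$$H^2(u+v,\;u-v)\le 12\|v\|_2^2/q^2\qquad\text{for every integer vector } v. \tag{1}$$

## 2 Learning with an Unknown Design

We begin with the upper bound, which serves as the benchmark for the rest of the paper.

**Proposition 1.** *A polynomial-time algorithm solves $k$-sparse regression with $O(\Lambda\log n)$ bits and $O(n\Lambda^3\log(n\Lambda))$ samples.*

The main result of this section is the following tradeoff.

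**Theorem 2.** *There is an absolute constant $C$ such that, for $\Lambda\ge64$, every algorithm that solves $k$-sparse regression with $b$ bits and $m$ samples has*
$$m\ \ge\ n^2\,\Lambda^{-5}\,2^{-C(1+b/\Lambda)}.$$

Solving for $b$ and comparing with Proposition 1 gives the exact order of the memory.

**Corollary 3.** *For each $1<a<2$ there is $c>0$ such that, for large $n$ and $64\le\Lambda\le n^c$, the least memory that suffices with $n^a$ samples is $\Theta_a(\Lambda\log n)$.*

**The hard instances.** Let $q=\lfloor\sqrt\Lambda/4\rfloor$. Divide the coordinates into $2\ell$ blocks of size $J\ge4$, where $\ell=\lfloor n/(2J)\rfloor$, and set any remaining coordinates to zero. Block $i$ has a secret signed position $\sigma_i\in\{\pm\mathbf e_1,\dots,\pm\mathbf e_J\}$.

To sample from the reference distribution $p_{\sigma,0}$, draw a uniform sign $z$ and independent $u_1,\dots,u_{2\ell}\sim\mu$. At the secret position of block $i$, put $(u_i+z)/q$ multiplied by the secret sign. Fill every other position in the blocks with an independent draw from $\nu$ divided by $q$, where $\nu$ is the marginal law of $u_1+z$. The label is $y=kz/q$.

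For $\theta=(i,j)$ with $i\le\ell<j$, the distribution $p_{\sigma,\theta}$ is the same except that $u_j=-u_i$. The two masks cancel, so
$$y=\tfrac k2\left(\sigma_i\cdot x_{[i]}+\sigma_j\cdot x_{[j]}\right),$$
where $x_{[i]}$ is the $i$th block. Hence $p_{\sigma,\theta}$ is a valid noiseless instance. Its large coefficients are inessential: repeating each coordinate $\lfloor k/2\rfloor$ times makes them at most $3/2$, at a cost of a factor $k^2$ in the sample bound.

**Proof sketch for Theorem 2.** A learner can predict $z$ in two ways. It can find the cancelling pair, or it can average about $q^2$ masked copies of $z$. The first route takes nearly $\ell^2$ samples, even when $\sigma$ is known.

**Lemma 4.** *Fix $\sigma$ and the coins. Let $P_0$ and $P_\theta$ be the laws of $Z^{(1:m)}$ on samples from $p_{\sigma,0}$ and $p_{\sigma,\theta}$. Then*
$$\frac1{\ell^2}\sum_\theta\|P_\theta-P_0\|_{TV}\le\frac{23\,b\,q^3\sqrt m}{\ell}.$$

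The second route requires remembering about $q^2$ positions. The next lemma shows that no encoding or nonlinear predictor avoids this cost.

**Lemma 5.** *Let $\sigma$ be uniform, and let $Z\in\{0,1\}^b$ depend arbitrarily on $\sigma$. For any family of predictors $h_Z$ and a fresh sample from $p_{\sigma,0}$,*
$$\mathbb P[\operatorname{sign}h_Z(x)=z]\le\frac12+\sqrt{\frac{12\,b}{q^2\log J}}.$$

We choose $J$ just large enough to block the second route. This leaves $\ell=n/2^{O(1+b/\Lambda)}$ candidates on each side of the pair. Appendix A gives the details.

## 3 Learning in Polynomial Time

A polynomial-time learner can try every pair. To defeat it, we replace the pair by a larger cancelling set whose location encodes a clique.

We assume that no randomized algorithm decides whether an $N$-vertex graph has a $t$-clique in time $f(t)N^{O(1)}$, for any function $f$. This is the randomized form of $\mathsf{W[1]}\ne\mathsf{FPT}$.

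**Theorem 6.** *Let $k=k(n)\to\infty$ and $\varepsilon=\varepsilon(n)$ be polynomial-time computable, with $\Lambda=n^{o(1)}$. Under the assumption above, no polynomial-time algorithm solves $k$-sparse regression with $o(\Lambda\log n)$ bits. This remains true if the updates, but not the predictor, are given a program that samples the design.*

**Proof sketch for Theorem 6.** The informative covariates will be a rescaling of
$$X=z\mathbf 1+A^\top u,$$
where $z$ is a uniform sign and $u$ has independent entries from $\mu$. A set of columns of $A$ that sums to zero reveals $z$ exactly. On the other hand, if a short integer vector $v$ has $(A^\top v)_j=1$ for all $j\in S$, then (1) shows that $X_S$ reveals little about $z$. Our main construction ties these two possibilities to the presence of a clique.

**Lemma 7.** *For each $t\ge3$ there are integers $K,D$ with the following property. Given a graph $G$ on $N$ vertices, with $N$ large in terms of $t$, a randomized algorithm running in time $O_t(N^{O(1)})$ produces a matrix $A$ with entries in $\{0,\pm1\}$. It has $d\le N^5$ columns, each with at most $D$ nonzero entries, and:*

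1. *If $G$ has a $t$-clique, some $K$ columns sum to zero.*
2. *If $G$ has no $t$-clique, then with probability at least $0.99$, every set $S$ of at most $N^{1/t}$ columns admits an integer vector $v$ with*
$$(A^\top v)_j=1\ \text{ for all } j\in S,\qquad \|v\|_2^2\le D|S|.$$

Integrality matters because the covariates are discrete, and a nonlinear predictor could otherwise exploit congruences among them. The linear bound on $\|v\|_2^2$ gives the sharp dependence on $\Lambda$.

To pass from sets of columns to bits, we again hide the informative coordinates. Take
$$n=N^{19},\qquad J=N^{14},\qquad q=\Big\lfloor\frac{\sqrt\Lambda}{4D}\Big\rfloor,\qquad s=\Big\lfloor\frac{q^2}{1200D}\Big\rfloor,$$
and let $V=\{-Dq,\dots,Dq\}$. For $\pi\in[J]^d$, define $p_\pi$ as follows. Form $d$ blocks of size $J$, put $X_j$ at position $\pi_j$ of block $j$, and fill the other positions independently and uniformly from $V$. Divide by $Dq$ and pad with zeros to dimension $n$. The label is $y=kz/(Dq)$.

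**Lemma 8.** *Suppose that the conclusion of Lemma 7(2) holds, that $s\ge1$ and $\Lambda\le N^{1/t}$, and that $N$ is large. For any fixed predictor $h$, at most an $N^{-7s}$ fraction of the $\pi\in[J]^d$ satisfy $\mathbb P_{p_\pi}[\operatorname{sign}h(x)\ne z]\le1/8$.*

If $G$ has a clique, $p_\pi$ is a valid instance and the learner must predict well. If it has none, a union bound shows that, for most $\pi$, no state of $6s\log N=\Omega_t(\Lambda\log n)$ bits predicts well. Testing the learner's output therefore decides Clique. The proofs are in Appendix B.

## 4 Discussion: The Role of the Assumptions

Theorem 2 is unconditional but stops at quadratically many samples, whereas Theorem 6 covers all polynomials under a hypothesis. An unconditional version of Theorem 6 would resolve a major problem in complexity theory.

**Proposition 9.** *If $\mathsf L=\mathsf{NP}$, then $k$-sparse regression with an unknown design can be solved with $O(k\log(n/\varepsilon))$ bits in time $\mathrm{poly}(n,1/\varepsilon)$.*

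Theorem 6 also requires the final state to describe the predictor. This costs the algorithm of Steinhardt et al. [2016] nothing: its last update can replace the output by the closest $k$-sparse vector on a fine grid, in the metric of the design, losing a constant factor in error. For predictors that can read the design, we adapt the reduction from sparse PCA of Buhai et al. [2024] and Kelner et al. [2024].

Let $n=\kappa^2$, let $\sigma\in\{0,\pm1\}^n$ be uniform with $\kappa$ nonzero entries, and put $\omega=(-1,\sigma)/\sqrt{\kappa+1}$. The *negative-spike assumption* is a special case of the hardness assumption of Buhai et al. [2024]. It says that, for all constants $0<\gamma\le0.1$ and $\beta\ge1$, no polynomial-time algorithm given $\lfloor\kappa^{2-\gamma}\rfloor$ samples distinguishes
$$\mathcal N(0,I_{n+1})\quad\text{from}\quad\mathcal N\big(0,\,I_{n+1}-(1-n^{-\beta})\omega\omega^\top\big)$$
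with probability $1-o(1)$. Here, and in the next result only, we treat real inputs as exact.

**Proposition 10.** *Under the negative-spike assumption, for every $\gamma>0$, no polynomial-time algorithm achieves $\varepsilon=1/10$ for all $n,k$ with $k^{2-\gamma}\mathrm{polylog}(n)$ bits. This holds even if the updates and the predictor can both read the design and the noise distribution.*

## A Proofs for Section 2

### A.1 Proof of Proposition 1

Write $\langle w,w'\rangle=\mathbb E[(w\cdot x)(w'\cdot x)]$, with seminorm $\|\cdot\|$. Start from $w_0=0$. In round $i$, estimate
$$\langle w_{i-1}-w^*,k\mathbf e_j\rangle=\mathbb E[(w_{i-1}\cdot x-y)\,kx_j]$$
to within $\varepsilon/8$, for each $j$ in turn. Let $a_i\in\{\pm k\mathbf e_j: j\in[n]\}$ have the smallest estimated inner product, and put $w_i=(a_1+\dots+a_i)/i$.

Since $w^*$ is in the convex hull of the vectors $\pm k\mathbf e_j$, we have $\langle w_{i-1}-w^*,a_i-w^*\rangle\le\varepsilon/4$. Thus $R_i=i(w_i-w^*)$ satisfies
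$$\|R_i\|^2\le\|R_{i-1}\|^2+(i-1)\varepsilon/2+4k^2.$$
After $T=\lceil6\Lambda\rceil$ rounds, the error is at most $\varepsilon/4+4k^2/T\le\varepsilon$.

The averaged quantities are bounded by $3k^2$. By Hoeffding's inequality, $O(\Lambda^2\log(n\Lambda))$ samples per estimate make all $nT$ estimates accurate with probability $2/3$. Rounding the summands to multiples of $\varepsilon/16$ allows counters of $O(\log(n\Lambda))$ bits. The list $a_1,\dots,a_T$ takes $O(\Lambda\log n)$ bits. ∎

### A.2 Proof of Lemma 4

As in Section 4 of Steinhardt et al. [2016], we sum one-step $\chi^2$-divergences over the alternatives. Higher moments replace their factor $2^b$ by $b^2$, and a stopping argument handles the absence of noise.

Given $\sigma$, a sample determines $u$. For $\theta=(i,j)$, the likelihood ratio $p_{\sigma,\theta}/p_{\sigma,0}$ is $1+\psi_\theta$, where
$$\psi_\theta=\mathbb I[u_j=-u_i]/\mu(u_i)-1.$$
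We have $|\psi_\theta|\le q^3$. Under $p_{\sigma,0}$, the variable $\psi_\theta$ has mean zero given either one of $u_i,u_j$.

*One step.* For centered variables $Y_i$ that are independent and $r\ge2$, symmetrization, Khintchine's inequality and Minkowski's inequality give
$$\Big\|\sum_iY_i\Big\|_r\le2\sqrt r\,\Big\|\big(\textstyle\sum_iY_i^2\big)^{1/2}\Big\|_r\le2\sqrt r\,\Big(\sum_i\|Y_i\|_r^2\Big)^{1/2}.$$
The same bound holds if centering and independence hold conditionally on other variables. Apply it first over $i$, conditioning on $u_{\ell+1},\dots,u_{2\ell}$, and then over $j$, conditioning on $u_i$. For every unit vector $c$ we obtain
$$\Big\|\sum_\theta c_\theta\psi_\theta\Big\|_r\le4rq^3.$$
If an event $E$ has $p_{\sigma,0}(E)=\alpha$, Hölder's inequality now yields
$$\sum_\theta(p_{\sigma,\theta}(E)-\alpha)^2=\max_{\|c\|_2=1}\mathbb E\Big[\mathbb I_E\sum_\theta c_\theta\psi_\theta\Big]^2\le16r^2q^6\alpha^{2-2/r}.$$

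Given the past, step $i$ partitions the possible samples into at most $2^b$ events. Their positive probabilities satisfy $\sum\alpha^{1-1/b}\le2$ by concavity. Let $\chi^2_{i,\theta}$ be the sum of $(p_{\sigma,\theta}(E)-\alpha)^2/\alpha$ over these events. Taking $r=2b$ gives, for every past,
$$\sum_\theta\chi^2_{i,\theta}\le128\,b^2q^6. \tag{2}$$

*All steps.* Let $L_i$ be the likelihood ratio of $Z^{(1:i)}$ under $P_\theta$ and $P_0$. Under $P_0$ it is a martingale with $L_0=1$, and its $i$th increment has conditional variance $L_{i-1}^2\chi^2_{i,\theta}$. Let $\tau$ be the first time that $L_i>2$, or $m$ if there is none. Then $(1-L_m)_+\le|L_\tau-1|$, so
$$\|P_\theta-P_0\|_{TV}^2=\big(\mathbb E_0(1-L_m)_+\big)^2\le\mathbb E_0(L_\tau-1)^2\le4\sum_{i=1}^m\mathbb E_0\chi^2_{i,\theta}.$$
Average over $\theta$, apply (2) and Jensen's inequality, and note that $\sqrt{512}<23$. ∎

### A.3 Proof of Lemma 5

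Multiply the covariates by $q$, so that they are integers. Let $\mu_\pm$ be the laws of $u_1\pm1$. Then $\mu_\pm=(1\pm\phi)\nu$, where $\phi=(\mu_+-\mu_-)/(\mu_++\mu_-)$. We have $\mathbb E_\nu\phi=0$ and, by (1),
$$\mathbb E_\nu\phi^2=\sum\frac{(\mu_+-\mu_-)^2}{2(\mu_++\mu_-)}\le H^2(\mu_+,\mu_-)\le\frac{12}{q^2}.$$

Let $P$ be the law of $(Z,z,x)$. Let $Q$ be the law obtained by replacing all entries of the blocks with independent draws from $\nu$. Under $Q$, every predictor guesses $z$ with probability $1/2$.

Let $\rho_i$ be the law of $\sigma_i$ given $(Z,\sigma_{<i})$, and let $\bar\sigma_i\in[-1,1]^J$ be its mean. Conditioning also on $z$ and the earlier blocks does not change this law, since they are generated from $\sigma_{<i}$ and fresh randomness. Under all of this conditioning, block $i$ has density
$$1+z\sum_{a=1}^J\bar\sigma_{i,a}\,\phi(x_{[i],a})$$
relative to $\nu^J$. Its $\chi^2$-divergence from $\nu^J$ is $\|\bar\sigma_i\|_2^2\,\mathbb E_\nu\phi^2$. The chain rule, convexity of KL, and $\mathrm{KL}\le\chi^2$ give
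$$\mathrm{KL}(P\|Q)\le\frac{12}{q^2}\sum_i\mathbb E\|\bar\sigma_i\|_2^2. \tag{3}$$

For $|\lambda|\le1$, we have $\cosh(\lambda\ln J)-1\le\lambda^2(\cosh\ln J-1)\le\lambda^2J/2$. Apply the variational formula for KL to the function $\sigma_i\mapsto(\ln J)\,\bar\sigma_i\cdot\sigma_i$:
$$\begin{aligned}\mathrm{KL}(\rho_i\|\mathrm{unif})&\ge(\ln J)\|\bar\sigma_i\|_2^2-\ln\Big(\frac1J\sum_a\cosh(\bar\sigma_{i,a}\ln J)\Big)\\&\ge\big(\ln J-\tfrac12\big)\|\bar\sigma_i\|_2^2\ \ge\ \tfrac12(\ln J)\|\bar\sigma_i\|_2^2.\end{aligned}$$
The expectations of the left sides sum to $I(\sigma;Z)\le b\ln2$. Hence (3) is at most $24b/(q^2\log J)$, and Pinsker's inequality finishes the proof. ∎

### A.4 Proof of Theorem 2

Choose $\log J=\lceil4800b/q^2\rceil+2$, so that the bound in Lemma 5 is below $0.55$. Suppose that $\ell\ge400\,bq^3\sqrt m$. Fix coins for which the algorithm succeeds with probability at least $2/3$ when $\sigma$ and $\theta$ are uniform.

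Now train it on $p_{\sigma,0}$ instead. By Lemma 4, its predictor still has error at most $\varepsilon$ *on $p_{\sigma,\theta}$* with probability at least $2/3-23/400>0.6$. Since $|y|\ge4\sqrt\varepsilon$, such a predictor gets the sign wrong with probability at most $1/16$. Overall, the sign is correct on a fresh sample from $p_{\sigma,\theta}$ with probability at least $0.6\cdot15/16>0.56$.

In this experiment $\theta$ is independent of $\sigma$ and the final state. The fresh sample therefore has likelihood ratio $1+\ell^{-2}\sum_\theta\psi_\theta$ relative to $p_{\sigma,0}$. The $\psi_\theta$ are orthogonal, so its total variation distance from $p_{\sigma,0}$ is at most $q^3/(2\ell)<0.01$. The sign is thus correct on a fresh sample from $p_{\sigma,0}$ with probability above $0.55$, contradicting Lemma 5.

It follows that $n<2J(\ell+1)\le802\,Jbq^3\sqrt m$. Finally, $\sqrt\Lambda/8\le q\le\sqrt\Lambda$, so $J=2^{O(1+b/\Lambda)}$ and $q^6\le\Lambda^3$. Together with $b\le\Lambda2^{b/\Lambda}$, this gives the theorem. ∎

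## B Proofs for Section 3

### B.1 Proof of Lemma 7

Set
$$M=\binom t2,\qquad\eta=\frac1{48M^2},\qquad\Delta=\frac{2t}\eta,\qquad K=M\Delta^{t-2},\qquad D=9M\Delta^2.$$

**Hash functions.** Let $Q=\lceil N^{2/t}\rceil$, and draw independent random functions $g_1,\dots,g_\Delta:[N]\to[Q]$. With probability at least $0.99$,
$$\frac1\Delta\sum_{r=1}^\Delta|g_r(U)|\ge(1-\eta)|U|\qquad\text{for all }U\subseteq[N]\text{ with }|U|\le N^{1/t}. \tag{4}$$
Indeed, reveal the $\Delta|U|$ values one at a time. Each repeats an earlier value of the same function with conditional probability at most $N^{-1/t}$. Failure requires at least $2t|U|$ repeats, so it has probability at most $2^{\Delta|U|}N^{-2|U|}$. The union bound is $\sum_{j\ge1}(2^\Delta/N)^j\le0.01$ for large $N$.

**The matrix.** A *type* consists of a pair $e\subset[t]$ and a seed $r_l\in[\Delta]$ for each $l\notin e$. There are $K$ types. A *column* consists of:

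- a type;
- a vertex $a_i$ for each $i\in e$, the two vertices being adjacent in $G$;
- a tag $\tau_l\in[Q]$ for each $l\notin e$.

There are at most $KN^2Q^{t-2}\le N^5$ columns for large $N$.

A *cell* is an element $(r,\tau)\in[\Delta]^t\times[Q]^t$. A column lies in this cell if its seeds and tags agree with those of the cell outside $e$, and $g_{r_i}(a_i)=\tau_i$ for both $i\in e$. Each column lies in exactly $\Delta^2$ cells.

Every cell has its own rows. There is a row $(e,e',a)$ for each ordered choice of pairs with $e\cap e'=\{i\}$ and each vertex $a$. Among the columns in the cell, this row is $+1$ on those with pair $e$ and $a_i=a$, and $-1$ on those with pair $e'$ and $a_i=a$. It is zero on all other columns. There are $O_t(N^3)$ rows, and each column has at most $4t\Delta^2\le D$ nonzero entries.

**If there is a clique.** Let it be $a_1,\dots,a_t$. From each type, choose the column with vertices $a_i$ and tags $g_{r_l}(a_l)$. If $\tau_l=g_{r_l}(a_l)$ for all $l$, the cell $(r,\tau)$ contains one chosen column for each pair, and these agree on their vertices. Otherwise it contains none. In either case each of its rows sums to zero over the chosen columns.

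**If there is no clique.** Assume (4), and fix $S$ with $|S|\le N^{1/t}$. Call a set of columns in a cell *simple* if no two of them have the same pair. We solve the equations within simple sets, and then assemble the solutions.

*Step 1: For a simple set $U$ in a cell and $j\in U$, some sum of at most three rows of that cell is $1$ at $j$ and $0$ on $U\setminus\{j\}$.*

Take a column of $U$ with pair $e$, and let $e\cap e'=\{i\}$. The row $(e,e',a_i)$ is $+1$ on this column. On the rest of $U$ it is zero, except for a $-1$ at the column with pair $e'$, if that column exists and has the same $a_i$. Call the first column *exposed* if this $-1$ is absent for some $e'$.

If no column were exposed, $U$ would contain all $M$ pairs and they would agree on every $a_i$. This would be a $t$-clique. So some $j_0\in U$ is exposed.

The pairs of $j$ and $j_0$ are joined by at most two steps between intersecting pairs. Starting at $j$, add the corresponding rows, each of which cancels the previous $-1$. Stop if a row has no $-1$ in $U$. If we reach $j_0$, finish with the row that exposes it. We call the result a *correction for $j$*. It has absolute value at most 3 on every column, and it vanishes outside the cell.

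*Step 2: Every nonempty $S'\subseteq S$ has a column that lies in at most $\Delta^2/(12M)$ cells where $S'$ is not simple.*

Let $n_{c,e}$ count the columns of $S'$ that have pair $e$ and lie in cell $c$. Consider the columns of one type, with $e=\{i,i'\}$. Replace $a_i$ by $g_{r_i}(a_i)$, and then $a_{i'}$ by $g_{r_{i'}}(a_{i'})$, using independent uniform seeds. At each stage, apply (4) to each class of entries that agree in all other positions. The expected number of distinct images is at least $(1-\eta)^2$ times the number of columns. Summing over types and seeds gives
$$\sum_{c,e}(n_{c,e}-1)_+\le2\eta\Delta^2|S'|.$$
A cell where $S'$ is not simple contains at most $M\max_en_{c,e}\le2M\sum_e(n_{c,e}-1)_+$ columns of $S'$. The average column therefore lies in at most $4M\eta\Delta^2=\Delta^2/(12M)$ such cells.

*Step 3: Construction of $v$.*

Order $S$ by placing the column from Step 2 last, deleting it, and repeating. In each cell, define the *core* to be the longest simple initial segment of its columns from $S$. A core has at most $M$ columns. By Step 2, each column belongs to the core in all but at most $\Delta^2/(12M)$ of its cells.

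Start from $v=0$ and process $S$ in order. At column $j$, add or subtract corrections for $j$ until $(A^\top v)_j=1$. Use at most one correction from each cell whose core contains $j$, taking $U$ to be that core. These corrections leave earlier columns unchanged, since every earlier column in such a cell is also in its core.

We must check that there are enough corrections. Before $j$ is processed, its value can have changed only through cells whose core excludes $j$. Each such cell has supplied at most $M$ corrections. Hence
$$|(A^\top v)_j|\le3M\cdot\frac{\Delta^2}{12M}=\frac{\Delta^2}4.$$
We need at most $1+\Delta^2/4$ corrections, and more than $\Delta^2/2$ are available.

At the end, $v$ is integral and $(A^\top v)_j=1$ throughout $S$. Moreover $\|v\|_1\le3\Delta^2|S|$ and $\|v\|_\infty\le3M$, so $\|v\|_2^2\le D|S|$. ∎

### B.2 Proof of Lemma 8

First let $|S|\le s$. Since $s\le\Lambda\le N^{1/t}$, Lemma 7 supplies $v$ with $X_S=(A^\top(u+zv))_S$. By (1), the laws of $X_S$ under the two values of $z$ have total variation distance at most $\sqrt{12Ds/q^2}\le0.1$. Any guess of $z$ from $X_S$ is therefore wrong with probability at least $0.45$.

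Suppose that the set of $\pi$ described in the lemma has density greater than $N^{-7s}=J^{-s/2}$, and draw $\pi$ uniformly from it. Choose a largest set $S\subseteq[d]$ for which some value of $\pi_S$ has probability at least $J^{-|S|/2}$. The empty set qualifies. Every value of $\pi_S$ has probability less than $J^{s/2-|S|}$, so $|S|<s$.

Condition on the chosen value of $\pi_S$. By maximality, for each $U$ disjoint from $S$, every value of $\pi_U$ now has probability at most $J^{-|U|/2}$.

Fix $z$ and $X$, and ignore the scaling by $Dq$. Relative to independent uniform entries from $V$, the blocks outside $S$ have density
$$\mathbb E_\pi\prod_{j\notin S}|V|\,\mathbb I[x_{[j],\pi_j}=X_j].$$
If $\pi'$ is an independent copy of $\pi$, the second moment of this density is
$$\mathbb E_{\pi,\pi'}|V|^{\#\{j\notin S:\,\pi_j=\pi'_j\}}\le\sum_{U\subseteq[d]\setminus S}|V|^{|U|}\,\mathbb P[\pi_U=\pi'_U]\le\Big(1+\frac{|V|}{\sqrt J}\Big)^d\le\exp(1/N).$$
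Here we used $|V|\le N$ and $d\le N^5$. For large $N$, replacing these blocks by independent uniform entries thus changes the law of $(z,x)$ by at most $0.1$ in total variation.

After this replacement, $x$ is generated from $X_S$ and independent randomness. So the average sign error of $h$ over our $\pi$ is at least $0.35$. But every one of them has sign error at most $1/8$, a contradiction. ∎

### B.3 Proof of Theorem 6

Suppose that such an algorithm exists, and let $(G,t)$ be an input to Clique. Use the parameters of Section 3. Since $\Lambda\ge k^2\to\infty$, we have $s=\Omega_t(\Lambda)$ for large $N$. Thus, once $N$ exceeds a threshold depending only on $t$, it is large enough for Lemmas 7 and 8, and
$$k\ge K,\qquad s\ge1,\qquad\Lambda\le N^{1/t},\qquad b\le6s\log N.$$
These conditions can be checked efficiently. If they fail, we use exhaustive search, in time bounded by a function of $t$.

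Otherwise, construct $A$, draw $\pi$ uniformly, and run the algorithm on samples from $p_\pi$, enforcing its time and memory bounds. We can give its updates a sampler for the design, since we know $A$ and $\pi$. Sampling from $\mu$ and $V$ by rejection adds negligible error. Accept if the predictor gets the sign wrong on at most a $3/32$ fraction of $10^4$ fresh samples. The running time is $f(t)N^{O(1)}$, with an exponent independent of $t$.

If $G$ has a clique, give weight $k/K$ to the hidden position of each of the $K$ cancelling columns. The resulting $w^*$ has $\|w^*\|_0=K\le k$, $\|w^*\|_1=k$, and $w^*\cdot x=y$. Also $|X_j|\le1+D(q-1)\le Dq$, so $x\in[-1,1]^n$ and the instance is valid. Since $|y|\ge4\sqrt\varepsilon$, the sign error is at most $1/16$ with probability at least $2/3$. By Hoeffding's inequality we accept with probability at least $0.6$.

If $G$ has no clique, the conclusion of Lemma 7(2) holds with probability at least $0.99$. Fix the algorithm's coins. Its $2^b$ possible predictors do not depend on $\pi$. By Lemma 8, the probability that any of them has sign error at most $1/8$ is at most $2^bN^{-7s}\le1/N$. We therefore accept with probability below $0.1$. This decides Clique and contradicts the assumption. ∎

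## C Proofs for Section 4

### C.1 Proof of Proposition 9

Let $\Gamma$ be the second-moment matrix of $(x,y/(2k))\in[-1,1]^{n+1}$. The risk $\mathbb E(w\cdot x-y)^2$ is the quadratic form of $\Gamma$ at $(w,-2k)$. For $\|w\|_1\le k$, changing each entry of $\Gamma$ by at most $\rho=1/(36\Lambda)$ changes the risk by at most $\varepsilon/4$.

Following Saks and Zhou [1999], round $\Gamma$ to a grid of spacing $\rho$ with a random offset of $O(\log n)$ bits. With probability at least $0.9$, every entry is at distance $\Omega(\rho/n^2)$ from a rounding boundary. Each rounded entry can then be recomputed on demand, with exponentially small failure probability, using polynomially many fresh samples and $O(\log(n\Lambda))$ bits. This simulates read-only access to one fixed matrix.

Consider the $k$-sparse vectors with $\|w\|_1\le k$ whose entries are multiples of $\varepsilon/(2k)$. Rounding $w^*$ toward zero shows that one of them has error at most $\varepsilon/4$. A minimizer of the rounded risk among them therefore has error at most $3\varepsilon/4$. Each bit of the lexicographically first minimizer can be computed in $\mathsf P^{\mathsf{NP}}$, and hence in logarithmic space if $\mathsf L=\mathsf{NP}$. Storing the answer takes $O(k\log(n/\varepsilon))$ bits. ∎

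### C.2 Proof of Proposition 10

We may assume that $\gamma\le0.1$. Suppose that the algorithm uses at most $n^C$ samples. Set $\beta=2C+4$, $R=\lfloor\kappa^{2-\gamma/2}\rfloor$, $B=\lceil\log n\rceil$ and $k=\kappa B$. Its memory is then $b=o(R)$.

Write the $R$ Gaussian samples as $(a_i,X_i)\in\mathbb R\times\mathbb R^n$. Under either hypothesis, all entries have absolute value at most $B$ with probability $1-o(1)$. Give the algorithm the design that is uniform on the points $X_i/B$, with noise $\xi$ uniform on $[-1,1]$. Feed it examples $(X_i/B,\,a_i+\xi)$ for uniform $i$. Repeat this $B$ times independently, and declare a spike if some output satisfies
$$\frac1R\sum_{i=1}^R\big(h(X_i/B)-a_i\big)^2\le\frac18. \tag{5}$$

If there is a spike, $a_i-\sigma\cdot X_i$ is a centered Gaussian of variance $(\kappa+1)n^{-\beta}$. With probability $1-o(1)$, all these differences are at most $n^{-C-1}$ in absolute value. Each stream is then within total variation distance $1/n$ of a stream from the valid instance with $w^*=B\sigma$. Each run satisfies (5) with probability at least $2/3-o(1)$, so we declare a spike with probability $1-o(1)$.

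If there is no spike, $(a_1,\dots,a_R)$ is a standard Gaussian vector independent of the design and the coins. Given the design and the coins, each run has at most $2^b$ possible predictors. A ball has the largest Gaussian measure when it is centered at zero, so each predictor satisfies (5) with probability at most
$$\mathbb P[\chi^2_R\le R/8]\le\big(\exp(7/8)/8\big)^{R/2}\le2^{-0.8R}.$$
We declare a spike with probability at most $B\,2^{b-0.8R}=o(1)$. This contradicts the assumption. ∎
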